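# A Short Proof of the Semi-Graphoid Properties for Algebraic Plausibility Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern's theorem that algebraic conditional plausibility measures satisfy the semi-graphoid properties, and so can be represented by Bayesian networks, is reduced to two short lemmas about events. Distributivity is needed only for sums of two terms. An eight-world example shows that the theorem as printed is false: weak union needs a hypothesis, standardness, that the original proof uses without stating. Symmetry, decomposition, and contraction are proved for all algebraic measures, and weak union and the network representation for all standard ones.

## 1. Introduction

The qualitative theory of Bayesian networks rests on four properties of conditional independence: symmetry, decomposition, weak union, and contraction (Pearl, 1988). The main theorem of Halpern (2001, Theorem 4.5) asserts that these *semi-graphoid properties* hold for every *algebraic* conditional plausibility measure, that is, every one with suitable analogues of addition and multiplication. The representation of such measures by Bayesian networks (his Theorem 5.2) is derived from it. His proof establishes a law of total plausibility and then verifies six separate claims. The hardest of these distributes a product over an arbitrary finite sum, after checking that each expression lies where the axioms apply.

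How much of this work is necessary? I show that two facts about events suffice. First, independence is preserved by the union of two disjoint events. Second, if $A$ is independent of $B$, then $A$ is independent of $B\cap B'$ exactly when it is independent of $B'$ given $B$. The first fact gives decomposition, and the two directions of the second give weak union and contraction. No sum with more than two terms appears, so a weaker distributivity axiom suffices.

The statement itself needs one correction. As printed, both of the theorems just mentioned are false (Example 4.5). The original proof of weak union uses the converse of an axiom, and this converse holds precisely for *standard* measures, those that do not allow conditioning on events of minimal plausibility. I prove the other three properties in the printed generality, and weak union and the network theorem for all standard measures. These include all the measures that Halpern constructs from unconditional probabilities, rankings, possibility measures, and sets of probabilities. Moreover, all four properties hold for *every* algebraic measure if independence disregards conditioning on events of minimal plausibility (Corollary 4.6).

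Several ingredients have antecedents. Closure under disjoint unions is a familiar property of probabilistic independence (see, for example, Halpern, 2003). For plausibility, its easy half is in (Friedman & Halpern, 1995, Proposition 4.1(c)). The other half is a two-event form of the *conditional coherence* of Wilson (1994). Wilson assumes such a property, along with operators for marginalizing, conditioning, and combining, and obtains a semi-graphoid in a setting where standardness is built in. Pralet, Verfaillie, and Schiex (2007) obtain the semi-graphoid properties from semiring axioms that are not available here. The cancellation step below is also in Halpern's proof. That weak union can fail when null events are conditioned on was shown for probability by Cozman and Seidenfeld (2007); Example 4.5 is a small instance of their phenomenon.

Sections 2 and 3 review the definitions. Section 4 contains the proof and the counterexample, Section 5 derives the network representation, and Section 6 concludes. The proofs use no results from other papers.

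## 2. Conditional Plausibility

The definitions and the names of the axioms are those of (Halpern, 2001). I write $UV$ for $U\cap V$.

Let $\mathcal F$ be an algebra of subsets of $W$, whose members are called *events*. Let $\mathcal F'$ be a nonempty subset of $\mathcal F$ that is closed under supersets in $\mathcal F$; I use this closure without comment. Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top$. A *conditional plausibility space* (cps) is a tuple $(W,\mathcal F,\mathcal F',\mathrm{Pl})$, where $\mathrm{Pl}:\mathcal F\times\mathcal F'\to D$ satisfies:

CPl1. $\mathrm{Pl}(\emptyset|V)=\bot$.

CPl2. $\mathrm{Pl}(W|V)=\top$.

CPl3. $\mathrm{Pl}(U|V)\le \mathrm{Pl}(U'|V)$ whenever $U\subseteq U'$.

CPl4. $\mathrm{Pl}(U|V)=\mathrm{Pl}(UV|V)$.

Abbreviate $\mathrm{Pl}(U|W)$ to $\mathrm{Pl}(U)$. The cps is *standard* if $\mathcal F'=\{U\in\mathcal F:\mathrm{Pl}(U)\ne\bot\}$. It is *acceptable* if the following holds:

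Acc4. For $U\in\mathcal F$ and $V\in\mathcal F'$, $\mathrm{Pl}(U|V)\neq\bot$ implies $UV\in\mathcal F'$.

If $\bot=\top$, then $D$ has one element and every independence statement below is true. I therefore assume $\bot\neq\top$. Then $\emptyset\notin\mathcal F'$, since otherwise CPl4 would give $\top=\mathrm{Pl}(W|\emptyset)=\mathrm{Pl}(\emptyset|\emptyset)=\bot$.

## 3. Algebraic Conditional Plausibility Measures

**Definition 3.1:** An acceptable cps is *algebraic* if $D$ has binary operations $\oplus$ and $\otimes$ satisfying Alg1–4 below. Here $Dom(\oplus)$ and $Dom(\otimes)$ are the sets of argument pairs that occur on the right-hand sides of Alg1 and Alg2, respectively.

Alg1. $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus \mathrm{Pl}(U'|V)$ for disjoint events $U,U'$ and $V\in\mathcal F'$.

Alg2. $\mathrm{Pl}(UV|V')=\mathrm{Pl}(U|VV')\otimes \mathrm{Pl}(V|V')$ for events $U,V,V'$ with $VV'\in\mathcal F'$.

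Alg3. $a\otimes(b_1\oplus b_2)=(a\otimes b_1)\oplus(a\otimes b_2)$, provided that the arguments of both sums are in $Dom(\oplus)$ and those of all three products are in $Dom(\otimes)$.

Alg4. For $(a,c),(b,c)\in Dom(\otimes)$ with $c\ne\bot$, $a\otimes c\le b\otimes c$ implies $a\le b$. ∎

This form of Alg3 comes from the conference version (Halpern, 2000). The journal version requires it for sums of every finite length, so the results below apply to that definition too. Neither operation is assumed to be commutative or associative.

One instance of Alg2 will be useful:

$$\mathrm{Pl}(U|V)=\mathrm{Pl}(U|WV)\otimes\mathrm{Pl}(W|V)=\mathrm{Pl}(U|V)\otimes\top. \tag{1}$$

For algebraic cps's, standardness is just the converse of Acc4.

**Lemma 3.2:** *An algebraic cps is standard iff, for all events $U$ and $V$, $UV\in\mathcal F'$ implies $\mathrm{Pl}(U|V)\ne\bot$.*

**Proof:** If $UV\in\mathcal F'$ and $\mathrm{Pl}(U|V)=\bot$, then by Alg2,

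$$\mathrm{Pl}(UV)=\mathrm{Pl}(U|V)\otimes\mathrm{Pl}(V)=\mathrm{Pl}(\emptyset|V)\otimes\mathrm{Pl}(V)=\mathrm{Pl}(\emptyset)=\bot,$$

so the cps is not standard. For the other direction, take $V=W$ in the stated condition and in Acc4. ∎

## 4. Independence

**Definition 4.1:** Events $A$ and $B$ are *independent given* an event $C$, written $I(A,B|C)$, if both of the following hold:

I1. If $BC\in\mathcal F'$, then $\mathrm{Pl}(A|BC)=\mathrm{Pl}(A|C)$.

I2. If $AC\in\mathcal F'$, then $\mathrm{Pl}(B|AC)=\mathrm{Pl}(B|C)$. ∎

Random variables are measurable and have finite range, and sets of random variables are finite. A *cell* of a set $\mathbf X$ of variables is an event $\mathbf X=\mathbf x$ (taken to be $W$ if $\mathbf X=\emptyset$). Write $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ if $I(A,B|C)$ for all cells $A$ of $\mathbf X$, $B$ of $\mathbf Y$, and $C$ of $\mathbf Z$. Since $I(A,B|C)$ holds trivially when one of the three events is empty, it is harmless to count $\emptyset$ as a cell of every set of variables, and I do so.

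The semi-graphoid properties are the following.

CIRV1 (symmetry). $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ implies $I^{rv}(\mathbf Y,\mathbf X|\mathbf Z)$.

CIRV2 (decomposition). $I^{rv}(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$ implies $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$.

CIRV3 (weak union). $I^{rv}(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$ implies $I^{rv}(\mathbf X,\mathbf Y'|\mathbf Y\cup\mathbf Z)$.

CIRV4 (contraction). $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ and $I^{rv}(\mathbf X,\mathbf Y'|\mathbf Y\cup\mathbf Z)$ together imply $I^{rv}(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$.

The sets of variables are usually taken to be disjoint, but I do not need to assume this.

**Theorem 4.2:** *Every algebraic cps satisfies CIRV1, CIRV2, and CIRV4. Every standard algebraic cps also satisfies CIRV3.*

Fix an algebraic cps for the two lemmas that follow.

**Lemma 4.3:** *If $B_1$ and $B_2$ are disjoint, $I(A,B_1|C)$, and $I(A,B_2|C)$, then $I(A,B_1\cup B_2|C)$.*

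**Proof:** Let $B=B_1\cup B_2$. For I2, add the two equations $\mathrm{Pl}(B_i|AC)=\mathrm{Pl}(B_i|C)$ using Alg1.

For I1, suppose that $BC\in\mathcal F'$, and put $a=\mathrm{Pl}(A|C)$ and $b_i=\mathrm{Pl}(B_i|BC)$. By CPl4 and Alg1, every event $U$ satisfies

$$\mathrm{Pl}(U|BC)=\mathrm{Pl}(UB_1|BC)\oplus\mathrm{Pl}(UB_2|BC). \tag{2}$$

If $B_iC\in\mathcal F'$, then Alg2 and $I(A,B_i|C)$ give

$$\mathrm{Pl}(AB_i|BC)=\mathrm{Pl}(A|B_iC)\otimes b_i=a\otimes b_i. \tag{3}$$

Suppose first that both $B_1C$ and $B_2C$ are in $\mathcal F'$. Using (2) with $U=A$ and with $U=W$,

$$\mathrm{Pl}(A|BC)=(a\otimes b_1)\oplus(a\otimes b_2)=a\otimes(b_1\oplus b_2)=a\otimes\top=a.$$

Alg3 applies because both sums come from the instance (2) of Alg1, and all three products from the instances (1) and (3) of Alg2.

Otherwise, say $B_2C\notin\mathcal F'$. Then $b_2=\bot$ by Acc4. By CPl3, the last term of (2) equals $\mathrm{Pl}(\emptyset|BC)$, so Alg1 turns (2) into $\mathrm{Pl}(U|BC)=\mathrm{Pl}(UB_1|BC)$. Taking $U=W$ gives $b_1=\top$, so $B_1C\in\mathcal F'$ by Acc4. Taking $U=A$ and using (3) and (1) gives $\mathrm{Pl}(A|BC)=a\otimes\top=a$. ∎

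**Lemma 4.4:** *Suppose that $I(A,B|C)$. Then $I(A,B'|BC)$ implies $I(A,BB'|C)$. If the cps is standard, these two statements are equivalent.*

**Proof:** I compare the two statements clause by clause. Their I1 clauses have the same premise, $BB'C\in\mathcal F'$. They equate $\mathrm{Pl}(A|BB'C)$ with $\mathrm{Pl}(A|BC)$ and with $\mathrm{Pl}(A|C)$, respectively. Under the premise these last two values agree, by $I(A,B|C)$. So the I1 clauses are equivalent.

Both I2 clauses are vacuous unless $AC\in\mathcal F'$. So assume that $AC\in\mathcal F'$, and put $c=\mathrm{Pl}(B|AC)=\mathrm{Pl}(B|C)$. If $ABC\notin\mathcal F'$, then both clauses hold: the first is vacuous, and the second reads $\bot=\bot$ by CPl3, since $c=\bot$ by Acc4. If $ABC\in\mathcal F'$, then the first clause says that

$$\mathrm{Pl}(B'|ABC)=\mathrm{Pl}(B'|BC),$$

and the second, with each side expanded by Alg2, says that

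$$\mathrm{Pl}(B'|ABC)\otimes c=\mathrm{Pl}(B'|BC)\otimes c.$$

The first equation implies the second. If the cps is standard, then $c\neq\bot$ by Lemma 3.2, so the second implies the first by Alg4 and antisymmetry. ∎

**Proof of Theorem 4.2:** CIRV1 holds by definition. Each cell of $\mathbf Y$ is a finite disjoint union of cells of $\mathbf Y\cup\mathbf Y'$, so repeated use of Lemma 4.3 gives CIRV2.

In both CIRV3 and CIRV4 we have $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$, by CIRV2 in the first case and by hypothesis in the second. Let $A,B,B',C$ range over the cells of $\mathbf X,\mathbf Y,\mathbf Y',\mathbf Z$. The cells of $\mathbf Y\cup\mathbf Z$ are the sets $BC$, and those of $\mathbf Y\cup\mathbf Y'$ are the sets $BB'$. Thus CIRV4 is the implication in Lemma 4.4, and CIRV3 is its converse. ∎

It is worth seeing why long sums have disappeared. In the original proof of decomposition, a cell is split into all its parts at once. Two-term distributivity cannot simply be iterated there, since a partial sum may take the product outside $Dom(\otimes)$ (Halpern, 2001, footnote 3). Lemma 4.3 instead merges two events at a time and *conditions on their union*. The two weights then always add to $\top$, and the product with $\top$ is legitimate by (1).

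The original proof of weak union infers from $\mathbf X=\mathbf x\cap\mathbf Y'=\mathbf y'\cap\mathbf Z=\mathbf z\in\mathcal F'$ that $\mathrm{Pl}(\mathbf Y'=\mathbf y'|\mathbf Z=\mathbf z)\neq\bot$, citing Acc4 (Halpern, 2001, Appendix A, end of case 3(a)). This step needs the converse of Acc4, which by Lemma 3.2 is standardness. The next example shows that no other argument can dispense with the hypothesis.

**Example 4.5:** Let $W=\{0,1\}^3$, with coordinates $X_1,X_2,X_3$, and order the worlds as follows:

$$000,\quad 100,\quad 010,\quad 110,\quad 001,\quad 101,\quad 111,\quad 011.$$

Let $\mathcal F=2^W$ and $\mathcal F'=\mathcal F-\{\emptyset\}$. Put $\mathrm{Pl}(U|V)=1$ if the first world of $V$ lies in $U$, and $\mathrm{Pl}(U|V)=0$ otherwise.

With $D=\{0,1\}$, $\oplus=\max$, and $\otimes=\min$, this is an algebraic cps. CPl1–4, Acc4, and Alg1 are immediate. For Alg2, if the first world of $V'$ lies in $V$, then it is also the first world of $VV'$, and both sides equal $\mathrm{Pl}(U|VV')$; otherwise both sides are $0$. Distributivity holds for sums of every length, so the journal form of Alg3 is satisfied. Alg4 holds because $c\neq\bot$ means that $c=1$.

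The first world of $W$ is $000$. The first worlds of the four nonempty cells of $\{X_1,X_2\}$ all have $X_3=0$. The first worlds of $X_3=0$ and $X_3=1$ are $000$ and $001$, and both have $X_1=X_2=0$. Hence $I^{rv}(X_3,\{X_1,X_2\}|\emptyset)$. However, the first world of $X_2=1$ is $010$, while that of $X_2=1\cap X_3=1$ is $111$. Therefore

$$\mathrm{Pl}(X_1=0\,|\,X_2=1)=1,\qquad \mathrm{Pl}(X_1=0\,|\,X_2=1\cap X_3=1)=0. \tag{4}$$

So $I^{rv}(X_3,X_1|X_2)$ is false, and CIRV3 fails. ∎

Conditioning on events of plausibility $\bot$ is the only obstacle. Let $I^+$ be defined like $I$, but with the premises of I1 and I2 replaced by $\mathrm{Pl}(BC)\ne\bot$ and $\mathrm{Pl}(AC)\ne\bot$. This is the usual form of the definition for probability, and $I^+=I$ in a standard cps.

**Corollary 4.6:** *With $I^+$ in place of $I$, every algebraic cps satisfies CIRV1–4.*

**Proof:** Let $\mathcal F^+=\{V\in\mathcal F:\mathrm{Pl}(V)\ne\bot\}$. This family contains $W$, is closed under supersets, and is contained in $\mathcal F'$ by Acc4. The restriction of Pl to $\mathcal F\times\mathcal F^+$ inherits CPl1–4 and Alg1–4, since $Dom(\oplus)$ and $Dom(\otimes)$ can only shrink. It also satisfies Acc4. Indeed, if $V\in\mathcal F^+$ and $UV\notin\mathcal F^+$, then

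$$\mathrm{Pl}(U|V)\otimes\mathrm{Pl}(V)=\mathrm{Pl}(UV)=\bot=\mathrm{Pl}(\emptyset|V)\otimes\mathrm{Pl}(V),$$

so $\mathrm{Pl}(U|V)=\bot$ by Alg4. The restriction is thus a standard algebraic cps whose independence relation is $I^+$, and Theorem 4.2 applies. ∎

## 5. Bayesian Networks

**Definition 5.1:** Let $G$ be a dag whose nodes are random variables. Write $\mathrm{Par}_G(X)$ for the parents of $X$ and $\mathrm{ND}_G(X)$ for its nondescendants, where $X$ counts as its own descendant. $G$ is *compatible* with Pl if $I^{rv}(X,\mathrm{ND}_G(X)|\mathrm{Par}_G(X))$ for every node $X$. ∎

List the variables in any order $Y_1,\ldots,Y_n$, and put $\mathbf S_k=\{Y_1,\ldots,Y_{k-1}\}$. For each $k$, choose a minimal $\mathbf P_k\subseteq\mathbf S_k$ such that $I^{rv}(Y_k,\mathbf S_k|\mathbf P_k)$. Such a set exists because $I^{rv}(Y_k,\mathbf S_k|\mathbf S_k)$ always holds: two cells of $\mathbf S_k$ are equal or disjoint, and in either case I1 and I2 are trivial. Let $G$ be the dag in which $Y_k$ has parent set $\mathbf P_k$.

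The passage from CIRV1–4 to compatibility is well known (Verma, 1986; Lauritzen, Dawid, Larsen, & Leimer, 1990). I include it for completeness.

**Theorem 5.2:** *If the cps is standard and algebraic, then $G$ is compatible with Pl.*

**Proof:** Fix $j$. For $k\ge j$, let $\mathbf N_k$ be the set of nondescendants of $Y_j$ among $Y_1,\ldots,Y_k$. I show by induction on $k$ that $I^{rv}(Y_j,\mathbf N_k|\mathbf P_j)$; the case $k=n$ is the theorem. The case $k=j$ holds because $\mathbf N_j=\mathbf S_j$.

Let $k>j$. If $Y_k$ is a descendant of $Y_j$, then $\mathbf N_k=\mathbf N_{k-1}$ and there is nothing to prove. Otherwise no parent of $Y_k$ is a descendant of $Y_j$, so $\mathbf P_k\subseteq\mathbf N_{k-1}$. Since $\mathbf N_{k-1}\cup\{Y_j\}\subseteq\mathbf S_k$, applying CIRV2, CIRV3, and CIRV1 in turn to $I^{rv}(Y_k,\mathbf S_k|\mathbf P_k)$ gives $I^{rv}(Y_j,Y_k|\mathbf N_{k-1})$. Since $\mathbf P_j\subseteq\mathbf N_{k-1}$, CIRV4 and the induction hypothesis give $I^{rv}(Y_j,\mathbf N_k|\mathbf P_j)$. ∎

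By Corollary 4.6, the same proof works for every algebraic cps if $I^+$ is used throughout. With $I$, standardness cannot be dropped. In Example 4.5, the first worlds of $X_1=1$ and $X_2=1$ are $100$ and $010$, and the first world of each complement is $000$. Hence $I^{rv}(X_2,X_1|\emptyset)$. As $I^{rv}(X_3,\{X_1,X_2\}|\emptyset)$ also holds, the order $X_1,X_2,X_3$ produces the dag with no edges. This dag is not compatible with Pl, since (4) and $\mathrm{Pl}(X_1=0)=1$ show that $X_1$ is not independent of $\{X_2,X_3\}$.

## 6. Conclusion

The semi-graphoid properties of algebraic plausibility come from two operations on events: merging two disjoint events, and moving an event across the conditioning bar. The first needs distributivity only for two weights that add to $\top$. The second needs cancellation only in the direction that gives weak union, and this is also the only place where standardness enters.

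Halpern (2001) also studies the reconstruction of a measure from prescribed tables and the completeness of d-separation. Those results involve further axioms on $D$, and I have not treated them. I do not know whether two-term axioms suffice there as well.
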